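# Nearly Dimension-Free Birkhoff–von Neumann Decompositions

Claude

*Autonomous unpublished manuscript*

## Abstract

Agents sharing a random seed can implement a $K\times K$ doubly stochastic matrix without collisions, by drawing a permutation from its Birkhoff–von Neumann decomposition. Learning agents hold different estimates of this matrix and must still draw the same permutation. In their work on decentralized queuing systems, Sentenac, Boursier and Perchet obtained a decomposition with Lipschitz constant $2^{O(K^2)}$. They asked whether a polynomial constant is possible, even with unlimited computation.

We show that a polylogarithmic constant is possible. Our decomposition has exact marginals, and two matrices yield different permutations with probability $O(\log^2K)$ times their entrywise $\ell_1$ distance. This is optimal up to the factor $\log^2K$, simultaneously in every $\ell_p$ norm. The permutation is computed in expected time nearly linear in the size of the matrix. For fractional matchings of total mass at most $N$, the constant becomes $O(\log^2(N+1))$, whatever the size of the bipartite graph.

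## 1 Introduction

Randomized allocations are usually designed in two steps. One first chooses the probability $P_{ij}$ that agent $i$ receives resource $j$. One then writes $P$ as a lottery over permutations, which the Birkhoff–von Neumann (BvN) theorem always allows. If all agents know $P$ and share a seed, each can run the lottery alone.

The second step is fragile when $P$ has to be learned. Each agent then decomposes its own estimate, and the classical algorithms can return unrelated lotteries for almost equal matrices. Sentenac, Boursier and Perchet (2021) met this obstacle when designing ADeQuA, the first decentralized learning algorithm that stabilizes every centrally stabilizable instance of the queuing model of Gaitonde and Tardos (2020). With their decomposition, two matrices $P,P'$ give different permutations with probability at most $2^{2(K^2-K+1)}\|P-P'\|_\infty$. This is the only exponential factor in their analysis, and they left open whether any decomposition has a polynomial constant.

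There is a natural benchmark. If collisions were allowed, the rows could be rounded separately, and the two outputs would differ with probability at most $\|P-P'\|_1$. The permutation constraint looks far more costly, since moving one agent can force all the others to move. Our main result is that it costs at most two logarithmic factors.

**Theorem 1** (Theorems 4 and 5, informal). *There is an efficiently computable BvN decomposition for which any two doubly stochastic matrices give different permutations with probability $O(\log^2K)\|P-P'\|_1$. For $N$ agents and any number of resources, $K$ can be replaced by $N+1$.*

The main tool is a random move on permutations whose expected displacement points exactly toward $P$. It consults each row of $P$ only $O(\log K/K)$ times on average, however small the entries of $P$ are and however poorly connected its support is.

Section 2 gives the model and recalls known results. Section 3 shows that the bound is nearly optimal in all $\ell_p$ norms. Section 4 presents the decomposition and its consequence for queuing systems. Proofs are in the appendices.

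### 1.1 Additional related work

Drawing a single item consistently from nearby distributions is the correlated sampling problem (Broder, 1997; Kleinberg and Tardos, 2002; Holenstein, 2007). Naor et al. (2025) and Anari, Haqi and Ma (2026) study its extension to subsets under a cardinality constraint, with the expected symmetric difference as cost. Appendix A adapts the hashing idea of Naor et al. Low-sensitivity matching algorithms (Varma and Yoshida, 2021; Yoshida and Zhang, 2025) approximate an optimal matching and do not preserve prescribed marginals.

Several other constructions have exact marginals. For maximum entropy distributions, Straszak and Vishnoi (2019) bound the effect of an $\varepsilon$-perturbation by $\mathrm{poly}(K,\log(1/\varepsilon))\sqrt\varepsilon$ in total variation. Floater, Gillette and Sukumar (2014) bound the gradients of Wachspress coordinates on simple polytopes, with a factor linear in the dimension. Combinatorial Bernoulli factories (Niazadeh, Paes Leme and Schneider, 2021) produce an unbiased permutation from coins of biases $P_{ij}$. That of Paes Leme and Niazadeh (2026) uses $O(K^8\delta_*^{-2}\log(K/\delta_*))$ flips, where $\delta_*=\min_{ij}P_{ij}$. Like theirs, our algorithm accesses $P$ through samples and removes a bias by a rarely executed correction. Theorem 1, however, requires a polylogarithmic bound on the influence of each individual row, uniformly up to the boundary of the polytope.

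Our warm start is the random walk algorithm of Goel, Kapralov and Khanna (2010). Decomposing a stationary Markov chain into cycles by erasing loops is classical (Qian and Qian, 1982). We erase them along a tree given by random ranks, as in treaps (Seidel and Aragon, 1996) and random-order Gaussian elimination (Kyng and Sachdeva, 2016). Chains on the vertices of a polytope with a linear drift are implicit in Izmestiev (2010).

Finally, Freund, Lykouris and Weng (2022) obtain polynomial queue lengths by an auction mechanism, in a model where queues submit bids and know a lower bound on the slack. Their approach avoids BvN decompositions.

## 2 Model

Let $K\ge2$ and let $\mathfrak B_K$ be the set of $K\times K$ doubly stochastic matrices. A permutation $\sigma$ has matrix $\Pi_\sigma(i,j)=\mathbb 1(\sigma(i)=j)$. All matrix norms are entrywise, and $H_K=\sum_{k=1}^K1/k$.

A **BvN decomposition** maps $P\in\mathfrak B_K$ and a seed $\omega\sim\mathcal U(0,1)$ to a permutation $\psi(P)(\omega)$, in such a way that $\mathbb E[\Pi_{\psi(P)}]=P$. The digits of $\omega$ provide countably many independent uniform variables. The **regularity constant** $L_p(\psi)$ is the smallest $L$ such that

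$$\mathbb P_\omega\big(\psi(P)\ne\psi(P')\big)\le L\,\|P-P'\|_p\qquad\text{for all }P,P'\in\mathfrak B_K .$$

**Theorem 2** (Sentenac et al., 2021, Lemma 3). *Some BvN decomposition satisfies $L_\infty(\psi)\le2^{2(K^2-K+1)}$.*

In the queuing application, $N\le K$ queues receive packets at Bernoulli rates $\lambda_i$. In each round, every nonempty queue may send a packet to a server. Server $j$ attempts the oldest packet it receives and clears it with probability $\mu_j$. A queue observes only its own outcome. Write $Q_t^i$ for the length of queue $i$, $\underline\lambda=\min_i\lambda_i$ and $\bar\mu=\frac1K\sum_j\mu_j$. With rates sorted in decreasing order, the margin is

$$\Delta=\min_{k\le N}\frac1k\sum_{i\le k}(\mu_{(i)}-\lambda_{(i)}).$$

ADeQuA turns estimated rates into a matrix $\phi(\hat\lambda,\hat\mu)\in\mathfrak B_K$ and then applies $\psi$. Call $\phi$ *$L_\phi$-regular* if, for some absolute constants $c_1,c_2>0$, all estimates with $\ell_\infty$ error $\varepsilon\le c_1\Delta$ satisfy

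$$\|\phi(\hat\lambda,\hat\mu)-\phi(\lambda,\mu)\|_2\le L_\phi\varepsilon,\qquad (\phi(\hat\lambda,\hat\mu)\mu)_i\ge\lambda_i+c_2\Delta\quad(i\le N).$$

**Theorem 3** (Sentenac et al., 2021, Theorem 6). *Let $\Delta>0$. If all queues run ADeQuA with an $L_\phi$-regular $\phi$, a BvN decomposition $\psi$ and exploration probability $(N+K)t^{-1/5}$, then for all $r,t\in\mathbb N$,*

$$\mathbb E[(Q_t^i)^r]\le C_r\left[\Big(\frac{N+K}{\Delta}\Big)^{5r}+KN\Big(\frac{N^2L_\phi^2\,L_2(\psi)^2}{\min(1,K\bar\mu)\,\underline\lambda\,\Delta^2}\Big)^{5r/4}\right].$$

Theorem 3 is used only in Corollary 1.

## 3 The case for the $\ell_1$ norm

Hölder's inequality gives $L_p(\psi)\le K^{2-2/p}L_1(\psi)$. No decomposition avoids this power of $K$.

**Proposition 1.** *For $K\ge5$ and $p\in[1,\infty]$, every BvN decomposition satisfies $L_p(\psi)\ge K^{2-2/p}/32$.*

*Sketch of proof.* Some face of $\mathfrak B_K$ is a simplex with $\Theta(K^2)$ vertices, each identified by one matrix entry. Decompositions are unique on this face. Changing each of these entries by $\Theta(K^{-2})$ moves half of the probability mass. Details are in Appendix C. ∎

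A polylogarithmic bound on $L_1$ therefore determines the optimal power of $K$ for every $p$. In particular, it is $K^2$ for the norm of Theorem 2.

## 4 A stable decomposition

The algorithm accesses $P$ only through **calls**. A call to row $i$ returns a column $j$ with probability $P_{ij}$, independently of the past. Calls can be answered consistently for nearby matrices. It is therefore enough to produce an unbiased permutation while calling each row only a few times in expectation.

There are three components.

- START returns a permutation whose mean $P^0$ need not equal $P$.
- MOVE brings the mean closer to any doubly stochastic target, by an exactly known factor.
- LEFTOVER answers calls to the doubly stochastic matrix $R=(KP-P^0)/(K-1)$.

The matrix $P$ lies on the segment from $P^0$ to $R$. By aiming slightly beyond $P$ on this segment, we reach it exactly after finitely many moves.

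> **Algorithm 1: STABLE BIRKHOFF**
>
> 1. Set $n=\lceil16K\ln K\rceil$, $\ \beta=(1-\frac1{4K})^n$ and $\delta=(K-1)\beta/(1-\beta)$.
> 2. Set $\sigma\leftarrow$ START.
> 3. Repeat $n$ times $\sigma\leftarrow$ MOVE$(\sigma)$, with target $\tilde P=(1-\delta)P+\delta R$. A call to row $i$ of $\tilde P$ is answered by LEFTOVER$(i)$ with probability $\delta$, and by a call to row $i$ of $P$ otherwise.
> 4. Return $\sigma$.

The analysis follows only the mean of $\sigma$ and requires no mixing time bound.

### 4.1 Choice of a warm start

We use the algorithm of Goel, Kapralov and Khanna (2010), written in terms of last exits.

> **Algorithm 2: START**
>
> Begin with the empty matching. For $k=K,\dots,1$, let $M_k$ be the current matching, which has $k$ free rows, and perform stage $k$:
>
> 1. Call a uniformly random free row. While the returned column is matched, call the row matched to it.
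> 2. For each row $i$ called in this stage, let $\ell_k(i)$ be the answer to its last call.
> 3. From the initial row, follow $i\mapsto M_k^{-1}(\ell_k(i))$ until $\ell_k(i)$ is free. Reassign every row $i$ on this path to $\ell_k(i)$.

**Lemma 1.** *START returns a permutation almost surely. It calls each row at most $H_K$ times in expectation.*

### 4.2 Choice of a move

Given a permutation $\sigma$ and a target $P$, set $W(u,v)=P_{u,\sigma(v)}$. This is a doubly stochastic transition matrix on the rows. Along any cycle of $W$, the rows can exchange their columns. To move toward $P$, we thus need to decompose $W$ into cycles.

Erasing the loops of a long random walk chronologically gives such a decomposition, but a single step can then affect many cycles. We instead erase loops in batches, chosen so that a step is involved in only logarithmically many batches on average.

For a walk $\gamma=(v_0,\dots,v_m)$, let $W(\gamma)=\prod_{t<m}W(v_t,v_{t+1})$, and let $[\gamma]$ be the matrix counting its arcs. Fix distinct ranks $\rho(v)$ for the vertices.

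**Definition 1.** A *valley* is a walk $(v_0,\dots,v_m)$ with $m\ge1$ such that $\rho(v_t)<\min(\rho(v_0),\rho(v_m))$ for all $0<t<m$. It is *closed* if $v_0=v_m$, and *open* otherwise.

Suppose $m\ge2$, and let $u$ be the interior vertex of highest rank. Let $\gamma^-$ be the part of $\gamma$ up to its first visit to $u$, and $\gamma^+$ the part from its last visit to $u$. Both are shorter open valleys. Define recursively a walk $c(\gamma)$ and a simple path $\pi(\gamma)$, with the same endpoints as $\gamma$, by

$$c(\gamma)=\begin{cases}\gamma&\text{if }m=1,\\ \pi(\gamma^-)\text{ followed by }\pi(\gamma^+)&\text{if }m\ge2,\end{cases}\qquad \pi(\gamma)=\text{the loop erasure of }c(\gamma).$$

If $\gamma$ is closed, $\pi(\gamma)$ has no arc. The **batch** of $\gamma$ is

$$g(\gamma)=[c(\gamma)]-[\pi(\gamma)].$$

It is a sum of directed cycles. Every vertex has out-degree at most $2$ in it, because $c(\gamma)$ is either one arc or two simple paths.

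**Lemma 2.** *For every doubly stochastic $W$ and every ranking,*

$$\sum_{\gamma\text{ valley}}W(\gamma)\,g(\gamma)=W .$$

MOVE samples one term of this identity, for a random ranking.

> **Algorithm 3: MOVE$(\sigma)$, with target $P$**
>
> 1. Draw independent uniform ranks and a uniform row $v_0$.
> 2. Generate $v_{t+1}=\sigma^{-1}(\text{answer to a call to row }v_t)$, until the first $m\ge1$ with $\rho(v_m)\ge\rho(v_0)$. Let $\gamma=(v_0,\dots,v_m)$.
> 3. Set $G=g(\gamma)$. If $\gamma$ is closed, reset $G=0$ with probability $1/2$.
> 4. Let $D$ be the diagonal matrix of out-degrees of $G$. Write $G+2I-D=\Pi_{\tau_1}+\Pi_{\tau_2}$.
> 5. Return $\sigma\circ\tau_1$ or $\sigma\circ\tau_2$, each with probability $1/2$.

The matrix in step 4 describes a $2$-regular bipartite multigraph. It splits into two permutations by alternating along its cycles.

**Lemma 3.** *For every $\sigma$ and every $P\in\mathfrak B_K$, the output $\sigma'$ of MOVE satisfies*

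$$\mathbb E[\Pi_{\sigma'}]=\Pi_\sigma+\frac1{4K}(P-\Pi_\sigma).$$

*MOVE calls each row at most $H_K/K$ times in expectation.*

### 4.3 Removing the bias

It remains to subtract the unknown matrix $P^0$ from $KP$. The final column of row $i$ in START is one of the values $\ell_k(i)$. We will see that $\mathbb P(\ell_k(i)=j)\le P_{ij}$ for each $k$. The difference $KP-P^0$ thus has two nonnegative parts: the last exits that were not kept, and the slack in these $K$ inequalities. Both parts can be sampled.

> **Algorithm 4: LEFTOVER$(i)$**
>
> Repeat the following trial, with fresh randomness, until it returns a column.
>
> 1. Run START. Let $k^*$ be the stage in which row $i$ is reassigned for the last time. Draw $k$ uniformly in $[K]$ and toss a fair coin.
> 2. *Heads.* If row $i$ was called in stage $k$ and $k\ne k^*$, return $\ell_k(i)$. Otherwise the trial fails.
> 3. *Tails.* Call row $i$, with answer $j$. With probability $1-1/k$, return $j$. Otherwise, continue the walk of START from column $j$, using the matching $M_k$. Return $j$ if the walk is ever at the column matched to $i$. The trial fails if the walk reaches a free column first.

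**Lemma 4.** *The matrix $R$ is doubly stochastic, and LEFTOVER$(i)$ returns $j$ with probability $R_{ij}$. It calls each row of $P$ at most $4(H_K+1)$ times in expectation.*

### 4.4 Stability guarantees

We answer calls by the standard correlated sampling rule. The seed provides the internal randomness of the algorithm and, for each $t$, an independent sequence of uniform points $(J,U)\in[K]\times[0,1]$. If the $t$-th call to $P$ concerns row $i$, its answer is the first $J$ in the $t$-th sequence with $U<P_{iJ}$. Let $\psi(P)(\omega)$ be the resulting output of Algorithm 1.

**Theorem 4.** *The map $\psi$ is a BvN decomposition, and for all $P,P'\in\mathfrak B_K$,*

$$\mathbb P\big(\psi(P)\ne\psi(P')\big)\le42H_K^2\,\|P-P'\|_1 .$$

*More generally, let $\mathcal F\subseteq\mathfrak B_K$ have entrywise supremum $P^+$ and infimum $P^-$. With probability at least $1-42H_K^2\|P^+-P^-\|_1$, all matrices in $\mathcal F$ give the same permutation.*

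The second statement needs no union bound over agents. If all estimates are within $\varepsilon$ of $P$ in $\ell_\infty$, all agents agree with probability at least $1-84K^2H_K^2\varepsilon$. Together with Proposition 1, the first statement gives, for $K\ge5$ and every $p\in[1,\infty]$,

$$\tfrac1{32}K^{2-2/p}\ \le\ \inf_\psi L_p(\psi)\ \le\ 42H_K^2\,K^{2-2/p}.$$

Appendix A replaces $K$ by the total mass of the matrix. Appendix B shows that $\psi(P)(\omega)$ is computed in expected time $O(K^2\log^2K)$.

The exponential factor now disappears from the guarantee of ADeQuA.

**Corollary 1.** *There is a mapping $\phi$ such that, whenever $\Delta>0$ and all queues run ADeQuA with $\phi$ and $\psi$,*

$$\mathbb E[(Q_t^i)^r]\le C_r\,KN\left(\frac{N^2K^5\log^4K}{\min(1,K\bar\mu)\,\underline\lambda\,\Delta^4}\right)^{5r/4}\qquad\text{for all }r,t\in\mathbb N .$$

## 5 Conclusion

Agents with different estimates of a fractional assignment can round it to the same permutation, without bias and without communication. Their probability of disagreement is within a factor $O(\log^2K)$ of the guarantee available when collisions are ignored. This answers the question of Sentenac, Boursier and Perchet and gives the optimal power of $K$ in every $\ell_p$ norm.

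We do not know whether $L_1$ can be bounded by an absolute constant. Our decomposition is also given by a sampler, and its support may be exponentially large. Whether the same regularity is possible with polynomial support is open.

## Appendix A. General version of Theorem 4

A *fractional matching* is a finite nonnegative matrix, of any shape, whose row and column sums are at most $1$.

**Theorem 5.** *Fix an integer $N\ge1$ and a matrix shape. Using a shared seed, every fractional matching $x$ with $\|x\|_1\le N$ can be rounded to a matching $\Psi(x)$ such that $\mathbb P(e\in\Psi(x))=x_e$ for every entry $e$, and*

$$\mathbb P\big(\Psi(x)\ne\Psi(y)\big)\le\big(168H_{48N^2}^2+26\big)\|x-y\|_1 .$$

*Proof.* Write $\varepsilon=\|x-y\|_1$.

*Grouping.* Let $c_a$ be the sum of row $a$, and draw $\theta\sim\mathcal U(\frac18,\frac14)$. At most $8N$ rows have $c_a>\theta$. Each of these heavy rows gets its own group, in index order.

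The other rows are grouped by independent trials. A trial hashes them uniformly and independently into $16N^2$ further groups and draws $\theta'\sim\mathcal U(\frac12,1)$. We keep the first trial in which each of these groups has mass at most $\theta'$.

In a hashed group of mass $s>\frac12$, the sum of $c_ac_{a'}$ over ordered pairs $a\neq a'$ is at least $s(s-\frac14)>\frac18$. The total of these sums over all hashed groups has expectation at most $N^2/(16N^2)=\frac1{16}$. By Markov's inequality, a trial is accepted with probability at least $\frac12$.

The heavy rows of $x$ and $y$ differ with probability at most $8\varepsilon$. When they agree, the maximal group masses in a trial differ by at most $\varepsilon$, so the two decisions differ with probability at most $2\varepsilon$. The run on $x$ uses at most two trials in expectation. Hence the row groupings differ with probability at most $12\varepsilon$. Group the columns in the same way, for a total of $24\varepsilon$.

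*Rounding the groups.* Summing over blocks gives a fractional matching $X$ of size $d\times d$, with $d=8N+16N^2$. Apply Theorem 4 to the doubly stochastic matrix

$$\begin{pmatrix}X&I-\operatorname{diag}(X\mathbf 1)\\ I-\operatorname{diag}(X^\top\mathbf 1)&X^\top\end{pmatrix},$$

and keep the pairs selected in the upper left corner. This selects each block $B$ with probability $X_B$. For equal groupings, the matrices built from $x$ and $y$ are at $\ell_1$ distance at most $4\varepsilon$. The selections thus differ with probability at most $168H_{2d}^2\varepsilon$, and $2d\le48N^2$.

*Rounding within blocks.* In each selected block $B$, choose an entry $e$ with probability $x_e/X_B$, using the correlated sampling rule of Section 4.4. The chosen entries form a matching with marginals $x$. If both runs select $B$, their choices differ with probability at most

$$\big\|x|_B/X_B-y|_B/Y_B\big\|_1\le2\big\|x|_B-y|_B\big\|_1/X_B .$$

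Multiplying by $X_B$ and summing over blocks gives a last contribution of $2\varepsilon$. ∎

A row of sum $1$ is matched almost surely. In particular, $N$ queues can be assigned to any larger number of servers with a regularity constant depending only on $N$.

## Appendix B. Efficient computation of $\psi$

We count arithmetic operations, comparisons and uniform draws at unit cost. We first count the work outside the calls to $P$.

By Lemma 1, START takes expected time $O(KH_K)$. In MOVE, ranks are drawn only for visited rows. By Lemma 3, the walk $\gamma$ has expected length at most $H_K$.

Each node of the recursion defining $g(\gamma)$ takes time linear in the length of its sub-walk. Fix one step of $\gamma$, and consider the nodes of length at least $2$ containing it. Their highest interior vertices are distinct. Each of them is a record of the ranks when the interior of $\gamma$ is read leftward or rightward from that step. Given $\gamma$, the order of the interior vertices is uniform, so there are at most $2H_K$ such records in expectation. MOVE therefore takes expected time $O(H_K^2)$.

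There are $O(K\log K)$ moves. LEFTOVER is invoked at most $nH_K\delta=O(1)$ times in expectation, each time at expected cost $O(KH_K)$. The total is $O(K\log^3K)$ operations and, by (2) below, $O(K\log^2K)$ calls.

A correlated call examines $K$ points in expectation. This gives the expected running time $O(K^2\log^2K)$.

**Remark 1.** If only the marginals matter, calls can be answered in constant time from alias tables. Each unbiased permutation then costs $O(K\log^3K)$ expected time after preprocessing.

## Appendix C. Proof of Proposition 1

Let $s$ be the largest even integer with $2s+1\le K$, so that $s\ge K/4$. Choose an index $z$ and two disjoint sets $A,B$ of $s$ other indices. For a distribution $q$ on $A\times B$, let $P^q$ be the mean matrix of the $3$-cycle $z\to a\to b\to z$, with $(a,b)\sim q$.

In the support of $P^q$, the index $z$ has no loop, and every nontrivial cycle is one of these $3$-cycles. They are therefore the only permutations in the support. Every BvN decomposition must give the cycle through $(a,b)$ probability $P^q_{ab}=q_{ab}$.

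Let $q$ be uniform, and let $q'$ be uniform on the black squares of a checkerboard on $A\times B$. Their total variation distance is $\frac12$, so $\mathbb P(\psi(P^q)\ne\psi(P^{q'}))\ge\frac12$. They have the same marginals on $A$ and on $B$. Hence $P^q$ and $P^{q'}$ differ only on $A\times B$, by $s^{-2}$ in each entry, and $\|P^q-P^{q'}\|_p=s^{2/p-2}$. It follows that $L_p(\psi)\ge s^{2-2/p}/2\ge K^{2-2/p}/32$. ∎

## Appendix D. Proofs of Section 4

A doubly stochastic matrix $W$ has a stationary distribution with full support. All its communicating classes are thus closed, and they are also the classes of $W^\top$. We use the following standard fact.

**Lemma 5.** *Let $S\subseteq[K]$ be nonempty. Start the chain $W$ at a uniform point of $S$ and stop it at its first return to $S$. The expected number of steps taken from $z$ is $1/|S|$ if the class of $z$ meets $S$, and $0$ otherwise. From any fixed starting point in $S$, it is at most $1$.*

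*Proof.* The expectation equals $|S|^{-1}\sum_\gamma W(\gamma)$, summed over the walks $(v_0,\dots,v_m)$ with $m\ge0$, $v_0\in S$, $v_1,\dots,v_m\notin S$ and $v_m=z$. Reversing these walks shows that the sum is the probability that the chain $W^\top$ started at $z$ hits $S$. This probability is $1$ if the class of $z$ meets $S$, and $0$ otherwise. A fixed starting point accounts for only part of the sum, which gives the last claim. ∎

### D.1 Proof of Lemma 1

In stage $k$, extend $M_k$ arbitrarily to a permutation $\sigma$. Set $W(u,v)=P_{u,\sigma(v)}$ and let $S$ be the set of free rows. The walk of the stage is exactly that of Lemma 5. It thus ends almost surely and calls each row at most $1/k$ times in expectation. Summing over $k$ gives $H_K$.

Along the path of step 3, the times of the last calls strictly increase. The path therefore visits distinct rows and ends at a free column. It is an augmenting path, so each stage increases the size of the matching by one. ∎

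### D.2 Proof of Lemma 2

The valleys starting at $a$ and ending at a rank at least $\rho(a)$ have total weight $1$. By reversal, so do the valleys ending at $a$ and starting at a rank at least $\rho(a)$. The total weight of all valleys is thus at most $2K$. The entries of $[c(\gamma)]$ are at most $2$, so all sums below converge.

The valleys of length one are exactly the arcs, including loops. Hence

$$\sum_\gamma W(\gamma)[c(\gamma)]=W+\sum_{\gamma:\ \text{length}\,\ge2}W(\gamma)\big([\pi(\gamma^-)]+[\pi(\gamma^+)]\big).\tag{1}$$

Call an open valley *descending* if its end has lower rank than its start, and *ascending* otherwise. Every $\gamma^-$ is descending, and every $\gamma^+$ is ascending.

Fix a descending valley $\alpha$ from $a$ to $u$, with $W(\alpha)>0$. The valleys $\gamma$ with $\gamma^-=\alpha$ are exactly the walks obtained by continuing $\alpha$ until the first vertex of rank strictly larger than $\rho(u)$. The chain started at $u$ reaches such a vertex almost surely, since $a$ lies in the class of $u$. Therefore

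$$\sum_{\gamma:\ \gamma^-=\alpha}W(\gamma)=W(\alpha).$$

This equality is trivial when $W(\alpha)=0$. The same argument with $W^\top$ gives $\sum_{\gamma:\,\gamma^+=\alpha}W(\gamma)=W(\alpha)$ for every ascending valley $\alpha$.

The last sum in (1) is thus $\sum_{\alpha\text{ open}}W(\alpha)[\pi(\alpha)]$. Closed valleys have $[\pi(\alpha)]=0$, so this equals $\sum_\gamma W(\gamma)[\pi(\gamma)]$. Subtracting it from both sides of (1) proves the lemma. ∎

### D.3 Proof of Lemma 3

*Number of calls.* Let $S=\{v:\rho(v)\ge\rho(v_0)\}$. Its size is uniform on $[K]$. By symmetry, $v_0$ is uniform on $S$ given $S$. The walk stops at its first return to $S$. By Lemma 5, it ends almost surely, and the expected number of calls to any row is at most $\mathbb E[1/|S|]=H_K/K$.

*Drift.* For a walk $\gamma$ from $a$ to $b$, set $\chi(\gamma)=\frac12$ if $a=b$, and $\chi(\gamma)=\mathbb 1(\rho(b)>\rho(a))$ otherwise. By construction,

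$$\mathbb E[G]=\frac1K\sum_\gamma W(\gamma)\,\mathbb E_\rho\big[\mathbb 1(\gamma\text{ is a valley})\,\chi(\gamma)\,g(\gamma)\big].$$

The endpoints of a valley do not appear in its interior, and $g(\gamma)$ depends on $\rho$ only through the order of the interior vertices. For an open valley, exchanging $\rho(a)$ and $\rho(b)$ therefore preserves both the valley property and $g(\gamma)$. It also replaces $\chi$ by $1-\chi$. We may thus replace $\chi$ by $\frac12$ in every term. Lemma 2 then gives

$$\mathbb E[G]=\frac W{2K},\qquad\text{and so}\qquad\mathbb E[D]=\frac I{2K}.$$

If $\tau$ is the permutation chosen in step 5,

$$\mathbb E[\Pi_\tau]=I+\tfrac12\,\mathbb E[G-D]=I+\frac{W-I}{4K}.$$

Multiply on the right by $\Pi_\sigma$. Since $\Pi_\tau\Pi_\sigma=\Pi_{\sigma\circ\tau}$ and $W\Pi_\sigma=P$, the claim follows. ∎

### D.4 Proof of Lemma 4

Fix $i$ and $k$, condition on $M_k$, and use the notation of D.1. The event $\{\ell_k(i)=j\}$ is understood to include that row $i$ is called in stage $k$.

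Let $e(j)$ be the probability that the walk continued from column $j$ reaches a free column without being at the column matched to $i$. Let $\nu$ be the expected number of calls to row $i$ in the stage. Summing over the time of the last such call gives

$$\mathbb P(\ell_k(i)=j\mid M_k)=\nu\,P_{ij}\,e(j).$$

If the class of $i$ contains a free row, then $\nu=1/k$ by Lemma 5. Otherwise, $e(j)=0$ whenever $P_{ij}>0$. In both cases,

$$\mathbb P(\ell_k(i)=j\mid M_k)=P_{ij}\,e(j)/k .$$

The walk in the tails branch starts at $i$ and stops on its first return to $S\cup\{i\}$. It therefore ends almost surely, and this branch returns $j$ with conditional probability

$$P_{ij}\Big(1-\frac1k+\frac{1-e(j)}k\Big)=P_{ij}-\mathbb P(\ell_k(i)=j\mid M_k).$$

Now remove the conditioning on $M_k$. The heads branch returns $j$ with probability $\mathbb P(\ell_k(i)=j)-\mathbb P(\ell_k(i)=j,\ k^*=k)$. The final column of row $i$ is $\ell_{k^*}(i)$, so $\sum_k\mathbb P(\ell_k(i)=j,\ k^*=k)=P^0_{ij}$. Averaging over $k$ and the coin, one trial returns $j$ with probability

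$$\frac{KP_{ij}-P^0_{ij}}{2K}.$$

In particular $R\ge0$. Its row and column sums equal $1$, since those of $P$ and $P^0$ do. A trial succeeds with probability $(K-1)/(2K)\ge\frac14$, and its output then has law $R_{i\cdot}$.

In one trial, START calls each row at most $H_K$ times in expectation. The tails branch adds at most $1$, by Lemma 5 applied to $S\cup\{i\}$. Wald's identity gives the bound $4(H_K+1)$. ∎

### D.5 Proof of Theorem 4

Since $\beta\le e^{-n/(4K)}\le K^{-4}$,

$$0<\delta\le\frac{K-1}{K^4-1}=\frac1{(K+1)(K^2+1)} .$$

By Lemma 4, the calls in step 3 of Algorithm 1 are independent calls to the fixed doubly stochastic matrix

$$\tilde P=(1-\delta)P+\delta R=P+\frac\beta{1-\beta}(P-P^0).$$

*Marginals.* Applying Lemma 3 $n$ times, the output has mean $\beta P^0+(1-\beta)\tilde P=P$.

*Number of calls.* Let $T_i$ be the total number of calls to row $i$ of $P$, and write $H=H_K$. In expectation, the moves call each row of $\tilde P$ at most $nH/K$ times, and all rows together at most $nH$ times. By Lemmas 1 and 4,

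$$\mathbb E[T_i]\le H+\frac{nH}K+nH\,\delta\cdot4(H+1).$$

As $H\le K$, we have $4K\delta(H+1)\le4K/(K^2+1)\le\frac85$. As $\ln K\le H-\frac12$, we have $n/K\le16H-7$. Therefore

$$\mathbb E[T_i]\le H+\tfrac{13}5H(16H-7)\le42H^2 .\tag{2}$$

In particular, the algorithm stops almost surely. On the remaining null set, define $\psi(P)$ arbitrarily.

*Agreement.* Fix $P\in\mathcal F$ and set $d_i=\sum_j(P^+_{ij}-P^-_{ij})$. In the run on $P$, say that a call to row $i$ is *ambiguous* if the first point $(J,U)$ of its sequence with $U<P^+_{iJ}$ has $U\ge P^-_{iJ}$. A call that is not ambiguous has the same answer for all matrices in $\mathcal F$.

Each call uses a fresh sequence. Given the past, a call to row $i$ is thus ambiguous with probability $d_i/\sum_jP^+_{ij}\le d_i$. By (2), the probability that some call is ambiguous is at most

$$\sum_id_i\,\mathbb E[T_i]\le42H^2\,\|P^+-P^-\|_1 .$$

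The algorithm sees its input only through calls. If no call is ambiguous, induction on the calls shows that the runs on all matrices of $\mathcal F$ coincide. Taking $\mathcal F=\{P,P'\}$ gives the first statement. ∎

### D.6 Proof of Corollary 1

We give a regular mapping $\phi$ directly. For parameters with margin $\Delta>0$, the vector $(\lambda_i+\Delta)_{i\le N}$ is weakly submajorized by $(\mu_{(i)})_{i\le N}$. Hence some $P^*\in\mathfrak B_K$ satisfies $(P^*\mu)_i\ge\lambda_i+\Delta$ for all $i\le N$ (Marshall and Olkin, 1979). Let $\phi(\lambda,\mu)$ be the Steiner point of

$$F(\lambda,\mu)=\{P\in\mathfrak B_K:\ (P\mu)_i\ge\lambda_i+\Delta/2\ \text{ for all }i\le N\}.$$

When $\Delta\le0$, let it be the identity. The Steiner point of a compact convex set in $\mathbb R^d$ belongs to the set, and is $\sqrt d$-Lipschitz for the Euclidean Hausdorff distance (see Schneider, 2014).

Consider estimates with error $\varepsilon\le\Delta/12$. Their margin $\hat\Delta$ satisfies $|\hat\Delta-\Delta|\le2\varepsilon$. Every $P\in F(\lambda,\mu)$ thus has $(P\hat\mu)_i-\hat\lambda_i\ge\hat\Delta/2-3\varepsilon$. Mixing $P$ with the matrix $P^*$ of the estimates, with weight $6\varepsilon/\hat\Delta$ on the latter, gives a point of $F(\hat\lambda,\hat\mu)$. The same argument applies with the two sets of parameters exchanged.

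The diameter of $\mathfrak B_K$ is $\sqrt{2K}$, so the two sets are at Hausdorff distance at most $11\sqrt K\,\varepsilon/\Delta$. Moreover, every $P\in F(\hat\lambda,\hat\mu)$ has $(P\mu)_i-\lambda_i\ge\Delta/2-3\varepsilon\ge\Delta/4$. Hence $\phi$ is $L_\phi$-regular with $L_\phi=11K^{3/2}/\Delta$.

Theorem 4 gives $L_2(\psi)\le42KH_K^2$. Substituting both constants in Theorem 3 concludes the proof. ∎
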